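\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb E}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Rates for Compressive Mahalanobis Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mahalanobis metric can be learnt from $n$ pairs of instances after a Gaussian random projection to $k$ dimensions. For a $\rho$-Lipschitz distance-based loss and a domain of stable dimension $s$, Palias and Kab\'an bounded the uniform generalisation error by a quantity of order $\rho(k+s)/\sqrt{kn}$. We show that its worst-case expected value has the exact order
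\[
\min\left\{1,\ \frac{k}{\sqrt n},\ \rho\sqrt{\frac rn}\,\min\Big\{1,\frac{s}{\ln(r+1)}\Big\}\right\},\qquad r=\min\{k,n\}.
\]
The upper bound follows from a distribution-dependent, high-probability bound that is always smaller than the earlier one. On ellipsoids it gives $O(\rho\sqrt{s/n})$, however large $k$ is. We also bound the excess empirical error of the learnt metric by a quantity that vanishes as $k$ grows. Finally, we prove that the minimax excess error, relative to the best uncompressed metric, has order $\min\{1,\rho,\rho s/\ln(r+1)\}$. Hence, if only the stable dimension is controlled, the projection dimension and the sample size must both be exponential in it.
\end{abstract}

\section{Introduction}
Distance-based learning methods are only as good as the distance they are given. Mahalanobis metric learning fits this distance to the data, by searching for a linear map under which instances of one class are close and instances of different classes are far apart \cite{xing,lmnn}. With $d$ features the map has $d^2$ entries, and the number of examples needed grows linearly with $d$ in the worst case \cite{verma}.

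One remedy is to multiply the data by a random matrix with $k\ll d$ rows, and to learn a $k\times k$ map on the result. Palias and Kab\'an \cite{pk} analysed this procedure for Gaussian matrices. Their main result \cite[Theorem 6]{pk} says that, with probability at least $1-\epsilon$, the true error of every compressed metric exceeds its empirical error by at most
\begin{equation}\label{eq:old}
2\rho\sqrt{\frac kn}\left(1+\sqrt{\frac{s(\mathcal X)}k}+\sqrt{\frac{2\ln\frac2\epsilon}k}\right)^2+\sqrt{\frac{\ln\frac2\epsilon}{2n}}.
\end{equation}
Here $\rho$ is the Lipschitz constant of the loss, and $s(\mathcal X)$ is the stable dimension of the domain $\mathcal X$.

Although \eqref{eq:old} is free of $d$, it does not say how much a low intrinsic dimension can help. It never falls below $2\rho\sqrt{k/n}$, even if the data lie on a line. The accompanying bound on the excess empirical error \cite[Theorem 9]{pk} never falls below $\rho$. So the two results together do not show that the learnt metric approaches the performance of the best uncompressed one. In this paper we find the worst-case order of both errors.

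\subsection{Our contributions}
We keep the hypothesis classes, the loss and the projection of \cite{pk}, and prove the following:
\begin{itemize}
\item a high-probability bound on the generalisation error that is smaller than \eqref{eq:old} for all values of the parameters, and is governed by how well subspaces approximate the data (Theorem \ref{th:upper});
\item a lower bound on the expected generalisation error that matches the upper bound simultaneously in $k$, $n$, $\rho$ and the stable dimension, with no logarithmic gap (Theorem \ref{th:lower});
\item a high-probability bound on the excess empirical error of the learnt metric, which tends to zero as $k$ grows (Theorem \ref{th:excess});
\item the minimax rate of the whole procedure, relative to the best metric in the ambient space (Theorem \ref{th:minimax}).
\end{itemize}
The lower bounds need mild conditions, which appear in the statements, and their constants depend on one threshold of the loss.

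These results change the role of the stable dimension. A large value of it never pushes the generalisation error above the order $\rho\sqrt{k/n}$. A small value does help, but in the worst case only by a logarithmic factor. Polynomial gains come from the decay of the Kolmogorov widths of the domain. When the loss on inter-class pairs is not clipped, we show that these widths determine the worst-case generalisation error on \emph{every} domain, up to a logarithmic factor.

\subsection{Related work}
The closest work is \cite{pk}, and we know of no later improvement of \eqref{eq:old}. It builds on Verma and Branson \cite{verma}, who proved an upper bound of order $\rho\sqrt{d/n}$ in the ambient space, and a lower bound of order $\sqrt{d/n}$ for a suitably chosen loss. That lower bound involves no compression and no constraint on the intrinsic dimension, and it does not track $\rho$. Our first step, the reduction to a Rademacher average of a matrix norm, is the one used in \cite{verma,cao}.

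Dimension dependence can also be reduced by constraining the hypotheses. Bounds under Frobenius, nuclear or mixed norm constraints are given in \cite{verma,cao,jain,kozdoba,tatli}, and, for quadratic classifiers, in \cite{latorre}. The bounds of \cite{tabaghi} cover all Schatten classes with a finite exponent, but they degenerate at the spectral norm, which is the only constraint imposed here. Quadratic forms of bounded spectral norm also describe quantum measurements. In that setting \cite{cheng} bounded the fat-shattering dimension, linearly in the ambient dimension.

A general framework that weighs the distortion caused by a random projection against the complexity of the compressed class is developed in \cite{kr}. For linear classifiers, splitting the data into a low-dimensional part and a small residual is an established way to obtain adaptive bounds \cite{sabato,gottlieb}. We borrow this idea. For quadratic forms the difficulty lies in the cross terms between the two parts: sharp rates require the residual to enter through its \emph{squared} size.

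\section{Theoretical results}
\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\preceq$ is the positive semi-definite order. For a symmetric $S$, let $|S|:=(S^2)^{1/2}$. We put $[n]:=\{1,\dots,n\}$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The symbols $c,C$ stand for positive universal constants, and $c_l$ for a positive constant that depends only on the threshold $l$ below. Their values may change between occurrences.

We recall the setting of \cite{pk}. Let $\mathcal X\subset\mathbb R^d$ have positive, finite diameter, and let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. The hypotheses in \cite{pk} have spectral norm $1/\diam(\mathcal X)$, which makes the problem invariant to scaling. We therefore assume throughout that $\diam(\mathcal X)=1$, so that the ambient and compressed classes are
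\[
\mathcal M:=\{M_0\in\mathbb R^{d\times d}:\|M_0\|=1\},\qquad
\mathcal M_k:=\{M\in\mathbb R^{k\times k}:\|M\|=1\},
\]
where $k\le d$. Given $\rho>0$ and $0<l<u$, the loss is
\[
\ell(t,1):=\min\{1,\rho(t-u)_+\},\qquad \ell(t,0):=\min\{1,\rho(l-t)_+\}.
\]
The training set $T$ consists of $n$ independent pairs $((x,y),(x',y'))\sim\mathcal D^2$. The matrix $R\in\mathbb R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1/k)$ entries and is independent of $T$. With $z:=x-x'$, the true error of $M$ is
\[
L^R_{\mathcal D}(M):=\E_{\mathcal D^2}\,\ell(\|MRz\|^2,\I{y=y'}),
\]
and the empirical error $\hat L^R_T(M)$ is the average of the same loss over $T$. Replacing $MR$ by $M_0$ defines $L_{\mathcal D}(M_0)$ and $\hat L_T(M_0)$. The quantity bounded in \eqref{eq:old} is the uniform generalisation error
\[
G:=\sup_{M\in\mathcal M_k}\big(L^R_{\mathcal D}(M)-\hat L^R_T(M)\big).
\]

We use two kinds of intrinsic dimension.

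\begin{definition}[Stable dimension {\cite[Definition 7.6.2]{vershynin}}]
For $\mathcal X$ of diameter $1$, and $g\sim\mathcal N(0_d,I_d)$,
\[
s(\mathcal X):=\E\sup_{v\in\mathcal X-\mathcal X}(g^\top v)^2\ \ge 1.
\]
\end{definition}

\begin{definition}[Widths]
For $m\ge1$, with $V$ ranging over the linear subspaces of dimension less than $m$, let
\[
\tau_m:=\min_V\E\dist(z,V)^2,\qquad
w_m:=\min_V\big(\E\dist(z,V)^4\big)^{1/2},\qquad
\kappa_m:=\min_V\sup_{v\in\mathcal X-\mathcal X}\dist(v,V)^2 .
\]
We write $\hat\tau_m$ for $\tau_m$ computed under the empirical distribution of $T$.
\end{definition}

Thus $\tau_m$ is the sum of the eigenvalues of $\E zz^\top$ from the $m$-th largest onwards, and $\kappa_m$ is a squared Kolmogorov width. All these sequences are non-increasing. Also, $\tau_m\le w_m\le\kappa_m\le1$ and $\hat\tau_m\le\kappa_m$. Throughout, we set
\[
r:=\min\{k,n\},\qquad
\varphi_s(m):=\min\Big\{1,\frac s{\ln(m+1)}\Big\},\qquad
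\Lambda:=\min\Big\{\sqrt{r+2},\ 2\sum_{j=0}^{\lfloor\log_2r\rfloor}2^{j/2}w_{2^j}\Big\}.
\]

Besides symmetrisation, the contraction inequality and McDiarmid's inequality \cite{mohri}, we rely on the following known results.

\begin{lemma}[Standard facts]\label{le:facts}\
\begin{enumerate}
\item[(a)] If $f$ is a $b$-Lipschitz function of a standard Gaussian vector, then its variance is at most $b^2$, and $f\le\E f+bt$ with probability at least $1-e^{-t^2/2}$, for $t>0$ \cite{blm}.
\item[(b)] If $v_1,\dots,v_N$ are at pairwise distances at least $t$, then $\E\max_ig^\top v_i\ge ct\sqrt{\ln N}$ (Sudakov's minoration \cite[Section 7.4]{vershynin}).
\item[(c)] For $m\le k$, the smallest singular value of a $k\times m$ standard Gaussian matrix is at least $\sqrt k-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{ds}. There is a universal $K\ge1$ such that a $q\times q$ matrix of independent uniform signs has norm at most $K\sqrt q$ with probability at least $1/2$ \cite[Section 4.4]{vershynin}.
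\item[(d)] If $f_0$ is a fixed function and $f$ ranges over a vector space of functions of dimension at most $m$, then the sets $\{f>f_0\}$ have VC dimension at most $m$ \cite{wd}. Consequently they induce at most $(eN/m)^m$ subsets of any $N\ge m$ points, and the expected largest difference between their probabilities and their frequencies in an i.i.d.\ sample of size $n$ is at most $C\sqrt{m/n}$ \cite[Section 8.3]{vershynin}.
\end{enumerate}
\end{lemma}

The stable dimension controls the widths as follows.

\begin{lemma}\label{le:widths}
If $s(\mathcal X)\le s$, then
\[
\kappa_m\le C\varphi_s(m),\qquad \Lambda\le C\sqrt r\,\varphi_s(r),\qquad \frac1k\sum_{m=1}^k\kappa_m\le C\varphi_s(k).
\]
\end{lemma}
\begin{IEEEproof}
Let $0<t<\sqrt{\kappa_m}$. We can choose $v_1,\dots,v_m\in\mathcal X-\mathcal X$ in turn, each at distance more than $t$ from the span of its predecessors. The points $0,v_1,\dots,v_m$ of $\mathcal X-\mathcal X$ are then $t$-separated, so Lemma \ref{le:facts}(b) gives $ct\sqrt{\ln(m+1)}\le\sqrt s$. Together with $\kappa_m\le1$, this proves the first claim.

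For $m\le p$ we have $\ln(p+1)\le\ln(m+1)+\ln(p/m)$, and so
\[
\varphi_s(m)\le\big(1+\log_2(p/m)\big)\varphi_s(p)\le C(p/m)^{1/4}\varphi_s(p).
\]
Substituting this into the two sums, with $p=r$ and $p=k$ respectively, proves the other claims.
\end{IEEEproof}

The next lemma is the main ingredient of the upper bound. The proof of \eqref{eq:old} controls $\|Rv\|$ over the whole of $\mathcal X-\mathcal X$. We instead decompose the Rademacher sum into pieces of low rank, and bound the effect of $R$ on each piece on average.

\begin{lemma}\label{le:nuclear}
Let $z_1,\dots,z_n$ be independent copies of $z$, and put
\[
S:=\sum_{i=1}^n\sigma_iz_iz_i^\top,\qquad \Phi(R):=\frac1{\sqrt n}\E_S\|RSR^\top\|_*.
\]
Then $\E\Phi(R)\le\Lambda$. For every $t>0$, with probability at least $1-e^{-t^2/2}$, we have $\Phi(R)\le\Lambda(1+t/\sqrt k)^2$.
\end{lemma}
\begin{IEEEproof}
Take any subspaces $\{0\}=V_0\subseteq\dots\subseteq V_J$. Let $Q_j$ be the orthogonal projector onto $V_j^\perp$, and put
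\[
p_j:=\dim V_{j+1}-\dim V_j,\qquad b_j:=(\E\|Q_jz\|^4)^{1/2},\qquad
\Lambda':=\sum_{j<J}\sqrt{2p_j}\,b_j+\sqrt{r+2}\,b_J .
\]
We first prove the lemma with $\Lambda'$ in place of $\Lambda$. We have $S=\sum_{j<J}S_j+Q_JSQ_J$, where
\[
S_j:=Q_jSQ_j-Q_{j+1}SQ_{j+1}=(Q_j-Q_{j+1})SQ_j+Q_{j+1}S(Q_j-Q_{j+1}).
\]
The second expression shows that $S_j$ has rank at most $2p_j$. The first shows that, in a suitable orthonormal basis, $S_j$ is $Q_jSQ_j$ with one block set to zero. Hence $\E\|S_j\|_F^2\le\E\|Q_jSQ_j\|_F^2=nb_j^2$. The matrix $B_j:=\E|S_j|/\sqrt n$ therefore satisfies $\tr B_j\le\sqrt{2p_j}\,b_j$.

The triangle inequality, applied to the spectral decomposition of $S_j$, gives $\|RS_jR^\top\|_*\le\tr(R|S_j|R^\top)$. The remaining matrix $RQ_JSQ_JR^\top$ has rank at most $r$. Given $R$, its expected squared Frobenius norm is $n\E_z\|RQ_Jz\|^4$. It follows that
\[
\Phi(R)\le F(R)^2:=\sum_{j<J}\|RB_j^{1/2}\|_F^2+\sqrt r\,\big(\E_z\|RQ_Jz\|^4\big)^{1/2}.
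\]

For a fixed vector $v$, we have $\E\|Rv\|^2=\|v\|^2$ and $\E\|Rv\|^4=(1+2/k)\|v\|^4$. Since $r(1+2/k)\le r+2$, Jensen's inequality yields $\E F(R)^2\le\Lambda'$. Moreover $F\ge0$ is a seminorm, being the square root of a sum of squared seminorms, and $F(R)\le\sqrt{\Lambda'}\|R\|_F$. So $F$ is a $\sqrt{\Lambda'/k}$-Lipschitz function of the standard Gaussian matrix $\sqrt kR$. By Lemma \ref{le:facts}(a), $F(R)\le\sqrt{\Lambda'}(1+t/\sqrt k)$ with probability at least $1-e^{-t^2/2}$.

It remains to choose the subspaces. Taking $J=0$ gives $\Lambda'\le\sqrt{r+2}$. Alternatively, take $J=\lfloor\log_2r\rfloor$, and let $V_j$ be the sum of subspaces attaining $w_1,w_2,w_4,\dots,w_{2^j}$. Then $p_j<2^{j+1}$, $b_j\le w_{2^j}$ and $r+2\le4\cdot2^J$, so that $\Lambda'\le2\sum_{j\le J}2^{j/2}w_{2^j}$.
\end{IEEEproof}

We can now state our main upper bound. Define
\begin{equation}\label{eq:Gamma}
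\Gamma:=\min\left\{1,\ \frac k{\sqrt n},\ \rho\sqrt{\frac rn}\,\varphi_s(r)\right\}.
\end{equation}

\begin{theorem}[Generalisation error: upper bound]\label{th:upper}
For every $\mathcal D$ and every $0<\epsilon<1$, with probability at least $1-\epsilon$ over $R$ and $T$,
\begin{equation}\label{eq:new}
G\le\min\left\{\frac{\rho\Lambda}{\sqrt n}\left(1+\sqrt{\frac{2\ln\frac2\epsilon}k}\right)^2,\ \frac{Ck}{\sqrt n}\right\}+\sqrt{\frac{\ln\frac2\epsilon}{2n}}.
\end{equation}
Also, $\E G\le\min\{\rho\Lambda,Ck\}/\sqrt n$. In particular, if $s(\mathcal X)\le s$, then $\E G\le C\Gamma$.
\end{theorem}
\begin{IEEEproof}
Fix $R$. For a symmetric $B$, the supremum of $\tr(AB)$ over $0\preceq A\preceq I$ is $(\|B\|_*+\tr B)/2$. Since $\E S=0$, symmetrisation and contraction give
\begin{equation}\label{eq:first}
\E_TG\le\frac{2\rho}n\E_S\sup_{M\in\mathcal M_k}\tr(M^\top MRSR^\top)\le\frac{\rho\,\Phi(R)}{\sqrt n}.
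\end{equation}

For a second bound, write $\ell=\int_0^1\I{\ell>t}\,dt$ and $Y:=\I{y=y'}$. For $0\le t<1$,
\[
\ell(z^\top R^\top ARz,Y)>t\iff(2Y-1)\,z^\top R^\top ARz>t/\rho+Yu-(1-Y)l .
\]
As $A$ varies, the left-hand side of the last inequality ranges over a vector space of functions of $(z,Y)$, of dimension at most $k^2$. Applying Lemma \ref{le:facts}(d) for each $t$ and integrating, we obtain
\begin{equation}\label{eq:second}
\E_TG\le Ck/\sqrt n .
\end{equation}

Changing one training pair changes $G$ by at most $1/n$. So, given $R$, McDiarmid's inequality shows that $G\le\E_TG+\sqrt{\ln(2/\epsilon)/(2n)}$ with probability at least $1-\epsilon/2$. Combining this with \eqref{eq:first}, \eqref{eq:second} and Lemma \ref{le:nuclear} at $t=\sqrt{2\ln(2/\epsilon)}$ proves \eqref{eq:new}. The bounds in expectation follow from \eqref{eq:first}, \eqref{eq:second}, Lemmas \ref{le:widths} and \ref{le:nuclear}, and $G\le1$.
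\end{IEEEproof}

\begin{remark}
Since $\Lambda\le\sqrt{k+2}<2\sqrt k$, the bound \eqref{eq:new} is always smaller than \eqref{eq:old}. At a fixed confidence level, the first term improves by a factor of order at least $s/k$ when $s=s(\mathcal X)$ is large, at least $\ln(r+1)/s$ when $s$ is small, and at least $\rho/\sqrt k$ when the loss is steep. If the widths decay fast enough for $\Lambda$ to stay bounded, the growth with $k$ disappears altogether.
\end{remark}

We next show that none of the three terms in \eqref{eq:Gamma} can be improved. We assume $l<1$, that is, the target for inter-class squared distances is below the squared diameter. We also need $k\ge2$, because $\mathcal M_1$ defines only one metric. Put
\[
\lambda:=(1+l)/2,\qquad\theta:=(1-\sqrt\lambda)^2/4 .
\]
The following lemma turns a family of ambient metrics, on which the loss is affine, into a lower bound on $G$.

\begin{lemma}\label{le:template}
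Let $l<1$, $k\ge2$ and $1\le N\le n$. Let $a_0,\dots,a_N\in\mathcal X$ be distinct, and suppose that the vectors $v_i:=a_i-a_0$ span a space $V$ of dimension at most $\max\{1,\theta k\}$. Let $A_*$ be a symmetric $d\times d$ matrix, and let $\mathcal H=-\mathcal H$ be a non-empty set of such matrices. Suppose that every $A_0\in A_*+\mathcal H$ satisfies, for all $i,j\in[N]$,
\begin{equation}\label{eq:conditions}
0\preceq A_0\preceq\lambda I_d,\qquad l-1/\rho\le v_i^\top A_0v_i\le l,\qquad (v_i-v_j)^\top A_0(v_i-v_j)\le l .
\end{equation}
Let $\mathcal D$ put mass $1/2$ on $(a_0,0)$ and mass $1/(2N)$ on each $(a_i,1)$, $i\in[N]$. Then
\[
\E G\ge\frac{c\rho}{\sqrt{nN}}\ \E\sup_{H\in\mathcal H}\sum_{i=1}^N\sigma_iv_i^\top Hv_i .
\]
\end{lemma}
\begin{IEEEproof}
Let $m:=\dim V<k$, and let $\mathcal E$ be the event that $\|Rv\|^2\ge\lambda\|v\|^2$ for all $v\in V$. If $m\le\theta k$, then Lemma \ref{le:facts}(c) with $t=\sqrt m$ gives $\Pr(\mathcal E)\ge1-e^{-1/2}$. If $m=1$, then $\Pr(\mathcal E)\ge\Pr(\chi_k^2\ge k)\ge c$. Since $\E_TG\ge0$ for every $R$, it suffices to bound $\E_TG$ for a fixed $R\in\mathcal E$.

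Let $P:\mathbb R^k\to V$ be the pseudo-inverse of the restriction of $R$ to $V$, and let $w$ be a unit vector orthogonal to $RV$. Then $\|P\|^2\le1/\lambda$ and $Pw=0$. For $A_0=A_*+H$, the matrix $A:=P^\top A_0P+ww^\top$ is thus positive semi-definite, with norm exactly $1$. So $M:=A^{1/2}$ belongs to $\mathcal M_k$, and $\|MRv\|^2=v^\top A_0v$ for all $v\in V$.

Give a pair the type $i\in[N]$ if its two instances are $a_0$ and $a_i$, and the type $0$ otherwise. These types have probabilities $1/(2N)$ and $1/2$ respectively. Put $f_H(i):=v_i^\top Hv_i$ and $f_H(0):=0$. By \eqref{eq:conditions}, the loss of $M$ is $0$ on type $0$, and $\rho(l-v_i^\top A_*v_i)-\rho f_H(i)$ on type $i$. The part that does not involve $H$ contributes nothing to the generalisation error in expectation. Writing $\iota_1,\dots,\iota_n$ for the types of the training pairs, we get
\[
\E_TG\ge\frac\rho n\,\Xi,\qquad \Xi:=\E\sup_H\sum_{t=1}^n\big(f_H(\iota_t)-\E f_H(\iota_t)\big).
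\]

Let $(\iota'_t)$ be an independent copy of $(\iota_t)$. Because $\mathcal H=-\mathcal H$,
\[
2\Xi\ge\E\sup_H\sum_t\big(f_H(\iota_t)-f_H(\iota'_t)\big)=\E\sup_H\sum_t\sigma_t\big(f_H(\iota_t)-f_H(\iota'_t)\big)\ge\E\sup_H\sum_{i=1}^N\eta_if_H(i),
\]
where $\eta_i:=\sum_t\sigma_t\I{\iota_t=i,\iota'_t=0}$. The last step is Jensen's inequality for the signs $\sigma_t$ with $\iota'_t\ne0$. The law of $(\eta_i)$ is invariant under sign changes of its coordinates. So, by Jensen's inequality again,
\[
2\Xi\ge\E|\eta_1|\cdot\E\sup_H\sum_{i=1}^N\sigma_if_H(i).
\]
Finally, $\nu:=\E\eta_1^2=n/(4N)\ge1/4$ and $\E\eta_1^4\le\nu+3\nu^2\le7\nu^2$. H\"older's inequality gives $\E|\eta_1|\ge\nu^{3/2}/(\E\eta_1^4)^{1/2}\ge\sqrt{\nu/7}$, which completes the proof.
\end{IEEEproof}

\begin{theorem}[Generalisation error: lower bounds]\label{th:lower}
Let $0<l<1$, $u>l$, $\rho>0$, $d\ge k\ge2$ and $n\ge1$.
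\begin{enumerate}
\item[(i)] For every $s\ge2$, there are a domain $\mathcal X\subset\mathbb R^d$ with $s(\mathcal X)\le s$ and a distribution $\mathcal D$ such that $\E G\ge c_l\Gamma$.
\item[(ii)] If $\rho l\le1$, then for every domain $\mathcal X$,
\[
c_l\,\rho\max_{m\le r}\kappa_m\sqrt{\frac mn}\ \le\ \sup_{\mathcal D}\E G\ \le\ 2(1+\log_2r)\,\rho\max_{m\le r}\kappa_m\sqrt{\frac mn}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Suppose first that $\theta k<3$. Take $\mathcal X=\{0,e_0\}$ for a unit vector $e_0$, and let $\gamma:=\min\{l,1/\rho\}/2$. Apply Lemma \ref{le:template} with $N=1$, $A_*=(l-\gamma)e_0e_0^\top$ and $\mathcal H=\{\pm\gamma e_0e_0^\top\}$. This gives $\E G\ge c_l\min\{1,\rho\}/\sqrt n$, which suffices because $k<3/\theta$.

Now let $\theta k\ge3$. Define the positive integers
\[
p:=\min\{n,\lfloor\theta k/3\rfloor\},\qquad q:=\min\{p,\lfloor n/p\rfloor\},\qquad b:=\lfloor p/q\rfloor,\qquad N:=bq^2 .
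\]
They satisfy
\begin{equation}\label{eq:sizes}
c_lr\le p\le r,\qquad p/2\le bq\le p,\qquad \tfrac14\min\{p^2,n\}\le N\le n .
\end{equation}
Take orthonormal vectors $e_0$ and $e_{ti},e'_{ti}$, for $t\in[b]$ and $i\in[q]$. There are $2bq+1\le\theta k$ of them. Let $\delta^2:=c_1\varphi_s(r)$, where $c_1>0$ depends only on $l$, and is small enough that $4c_1\le l$ and $l/(1-2c_1)\le\lambda$. The domain $\mathcal X$ consists of $a_0=0$ and the $N$ unit vectors
\[
v_{tij}:=\sqrt{1-2\delta^2}\,e_0+\delta(e_{ti}+e'_{tj}),\qquad t\in[b],\ i,j\in[q].
\]
These correspond to the edges of $b$ disjoint complete bipartite graphs. They lie within $2\delta\le1$ of one another, so $\diam(\mathcal X)=1$.

Let $g_*$ be the largest of the $2bq\le2r$ numbers $|g^\top e_{ti}|$ and $|g^\top e'_{ti}|$. Then $\E g_*^2\le C\ln(r+1)$, and $|g^\top v|\le|g^\top e_0|+4\delta g_*$ for all $v\in\mathcal X-\mathcal X$. As $s\ge2$, after decreasing $c_1$ if necessary we have
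\begin{equation}\label{eq:stable}
\sqrt{s(\mathcal X)}\le1+C\delta\sqrt{\ln(r+1)}\le1+C\sqrt{c_1s}\le\sqrt s .
\end{equation}

We now define the family of metrics. With $K$ from Lemma \ref{le:facts}(c), put
\[
\beta:=\min\Big\{\frac l{2K\sqrt q},\frac1{4\rho\delta^2}\Big\},\qquad
\gamma:=2\delta^2\beta,\qquad
\alpha:=\frac{l-\gamma-l\delta^2}{1-2\delta^2}.
\]
Since $\gamma\le l\delta^2$, we have $l\le\alpha\le\lambda$. Let $\Pi$ be the projector onto the span of all the $e_{ti}$ and $e'_{ti}$, and let $A_*:=\alpha e_0e_0^\top+(l/2)\Pi$. Let $\mathcal H$ consist of the matrices
\[
H=\sum_{t,i,j}(\Theta_t)_{ij}\big(e_{ti}(e'_{tj})^\top+e'_{tj}e_{ti}^\top\big),
\]
where each $\Theta_t\in\mathbb R^{q\times q}$ has norm at most $l/2$ and entries in $[-\beta,\beta]$.

We check \eqref{eq:conditions}. The first condition holds because $H=\Pi H\Pi$ and $\|H\|=\max_t\|\Theta_t\|\le l/2$. The second holds because $2\gamma\le1/\rho$ and
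\[
v_{tij}^\top A_*v_{tij}=l-\gamma,\qquad v_{tij}^\top Hv_{tij}=2\delta^2(\Theta_t)_{ij}\in[-\gamma,\gamma].
\]
The third holds because $4\delta^2\le l$.

Given signs $\sigma_{tij}$, choose $\Theta_t=\beta(\sigma_{tij})_{i,j}$ if this sign matrix has norm at most $K\sqrt q$, and $\Theta_t=0$ otherwise. For each $t$, the first case has probability at least $1/2$. The expected supremum in Lemma \ref{le:template} is therefore at least $\gamma N/2$, and
\[
\E G\ge c\rho\gamma\sqrt{\frac Nn}\ge c_l\min\left\{\sqrt{\frac Nn},\ \rho\delta^2\sqrt{\frac{bq}n}\right\}\ge c_l\Gamma .
\]
The last step uses \eqref{eq:sizes} and $\min\{r^2,n\}=\min\{k^2,n\}$.

(ii) The upper bound follows from Theorem \ref{th:upper} and $w_m\le\kappa_m$. For the lower bound, fix $m\le r$ with $\kappa_m>0$, and let $N:=\min\{m,\max\{1,\lfloor\theta k\rfloor\}\}\ge\theta m/2$. Pick any $a_0\in\mathcal X$. Given a subspace of dimension less than $m$, some difference $x-x'$ is at distance at least $\frac23\sqrt{\kappa_m}$ from it. One of $x-a_0$ and $x'-a_0$ is then at distance at least $\frac13\sqrt{\kappa_m}$. So we can choose $a_1,\dots,a_N$ in turn, with
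\[
\dist\big(v_i,\spn(v_1,\dots,v_{i-1})\big)^2\ge\kappa_m/9 .
\]
The Gram determinant of $v_1,\dots,v_N$ is thus at least $(\kappa_m/9)^N$. For any signs, it equals the absolute determinant of $\sum_i\sigma_iv_iv_i^\top$, viewed as an operator on the span of the $v_i$. The inequality of arithmetic and geometric means gives
\[
\Big\|\sum_{i=1}^N\sigma_iv_iv_i^\top\Big\|_*\ge N\kappa_m/9 .
\]
Take $A_*=(l/2)I_d$, and let $\mathcal H$ be the set of symmetric matrices of norm at most $l/2$. Then \eqref{eq:conditions} holds, since $l-1/\rho\le0$ and $\diam(\mathcal X)=1$. The supremum in Lemma \ref{le:template} is at least $lN\kappa_m/18$, and the claim follows.
\end{IEEEproof}

Theorems \ref{th:upper} and \ref{th:lower}(i) identify $\Gamma$ as the worst-case order of $\E G$. We turn to the price of compression. The bound in \cite[Theorem 9]{pk} compares every compressed metric with every ambient metric, and such a comparison cannot tend to zero in general. We compare the two empirical minimisers instead, which is what a guarantee for the learnt metric requires.

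\begin{theorem}[Excess empirical error]\label{th:excess}
Fix a training set $T$, and put
\[
X:=\min_{M\in\mathcal M_k}\hat L^R_T(M)-\min_{M_0\in\mathcal M}\hat L_T(M_0),\qquad
\Psi:=\frac8k\sum_{m=1}^k\hat\tau_m+\frac2{\sqrt k}.
\]
Then $\E_RX\le\rho\Psi$. For $0<\epsilon<1$ and $h:=\sqrt{2\ln(2/\epsilon)/k}$, with probability at least $1-\epsilon$,
\[
X\le\rho(\Psi+4h+h^2).
\]
If $s(\mathcal X)\le s$, then $\Psi\le C\varphi_s(k)$.
\end{theorem}
\begin{IEEEproof}
Let $\hat\E$ denote the average over the differences $z$ of the pairs in $T$. Let $M_0$ minimise $\hat L_T$, and put $A_0:=M_0^\top M_0$. By the Lipschitz property, every positive semi-definite $k\times k$ matrix $A$ of norm $1$ satisfies
\begin{equation}\label{eq:lip}
X\le\rho\,\hat\E\big|z^\top R^\top ARz-z^\top A_0z\big| .
\end{equation}

We first choose coordinates. Let $V_m$ be spanned by the first $m$ eigenvectors of $\hat\E zz^\top$, taken in decreasing order of eigenvalue. The spaces $V_m+A_0V_m$, as in one step of a block Krylov method, are nested, and each is generated by the previous one and two more vectors. So there is an orthonormal basis $e_1,\dots,e_d$ with
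\[
V_m+A_0V_m\subseteq\spn(e_1,\dots,e_{2m})\quad\text{whenever }2m\le d .
\]
This basis does not depend on $R$. By rotation invariance, we may take it to be the standard basis.

For $j\in[k]$, let $Q_j$ be the projector onto $\spn(e_j,\dots,e_d)$, and let $m=\lceil j/2\rceil-1$. Then $Q_j$ annihilates both $V_m$ and $A_0V_m$. If $z'$ is the component of $z$ orthogonal to $V_m$, it follows that $Q_jz=Q_jz'$ and $z^\top A_0Q_jz=z'^\top A_0Q_jz'$. Hence
\begin{equation}\label{eq:tails}
\hat\E\|Q_jz\|^2\le t_j,\qquad \hat\E|z^\top A_0Q_jz|\le t_j,\qquad\text{where }t_j:=\hat\tau_{\lceil j/2\rceil}.
\end{equation}
Put $\bar t:=\frac1k\sum_{j\le k}t_j$. Then $\bar t\le1$ and $\bar t\le\frac2k\sum_{m\le k}\hat\tau_m$.

Next we construct $A$. Gram--Schmidt orthogonalisation of the first $k$ columns gives $R=UB$, with $U$ an orthogonal $k\times k$ matrix. By Bartlett's decomposition \cite[Section 3.2]{muirhead}, and the rotation invariance of the remaining columns, the entries of $B$ are independent, with
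\[
B_{ij}=0\ \ (j<i),\qquad \sqrt kB_{ii}\sim\chi_{k-i+1},\qquad B_{ij}\sim\mathcal N(0,1/k)\ \ (j>i).
\]
Let $A_0'$ be the leading $(k-1)\times(k-1)$ block of $A_0$, and set $A:=U\diag(A_0',1)U^\top$. This matrix is positive semi-definite and has norm $1$. Let $b^\top$ be the last row of $B$, and let $B_0\in\mathbb R^{d\times d}$ consist of the first $k-1$ rows of $B$, followed by zero rows. Then
\begin{equation}\label{eq:form}
z^\top R^\top ARz=(B_0z)^\top A_0(B_0z)+(b^\top z)^2 .
\end{equation}

Write $B_0=I_d-D+W$, where $W:=B_0-\E B_0$. The matrix $D$ is diagonal, with non-decreasing entries $D_j=1-\E\chi_{k-j+1}/\sqrt k$ for $j<k$, and $D_j=1$ for $j\ge k$. A $\chi_m$ variable has variance at most $1$, so $(\E\chi_m)^2\ge m-1$. This gives $0\le D_j\le1-\sqrt{1-j/k}\le j/k$ for $j\le k$. With $D_0:=0$, we have $D=\sum_{j\le k}(D_j-D_{j-1})Q_j$. Summation by parts gives
\[
\sum_{j\le k}(D_j-D_{j-1})t_j=t_k+\sum_{j<k}D_j(t_j-t_{j+1})\le t_k+\sum_{j<k}\frac jk(t_j-t_{j+1})=\bar t .
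\]
By \eqref{eq:tails}, therefore, $\hat\E|z^\top A_0Dz|\le\bar t$ and $\hat\E\|Dz\|^2\le\hat\E z^\top Dz\le\bar t$. Expanding \eqref{eq:form} in \eqref{eq:lip}, we obtain
\begin{equation}\label{eq:split}
X\le\rho\,(3\bar t+2F_1+F_2^2),
\end{equation}
where
\[
F_1:=\hat\E\big|z^\top(I_d-D)A_0Wz\big|,\qquad F_2:=\Big(\hat\E\big[\|Wz\|^2+(b^\top z)^2\big]\Big)^{1/2}.
\]

The entries of $W$ are independent and centred, with variances at most $1/k$. Since $z$ and $A_0(I_d-D)z$ have norm at most $1$, we get $\E F_1\le1/\sqrt k$. The triangular shape of $B$ gives $\E(Wz)_i^2\le\|Q_iz\|^2/k$ for $i<k$, and $\E(b^\top z)^2=\|Q_kz\|^2/k$. So $\E F_2^2\le\bar t$ by \eqref{eq:tails}, and \eqref{eq:split} yields $\E_RX\le\rho(4\bar t+2/\sqrt k)\le\rho\Psi$.

Both $F_1$ and $F_2$ are $1$-Lipschitz functions of $B$ in the Frobenius norm. Representing each $\chi$ variable as the norm of a Gaussian vector makes $B$ a $k^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Lemma \ref{le:facts}(a) and a union bound, with probability at least $1-\epsilon$ we have both $F_1\le1/\sqrt k+h$ and $F_2\le\sqrt{\bar t}+h$. Substituting into \eqref{eq:split} proves the high-probability bound. The last claim follows from Lemma \ref{le:widths} and $1/\sqrt k\le C\varphi_s(k)$.
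\end{IEEEproof}

The decay of $\varphi_s(k)$ is only logarithmic. Our last theorem shows that this cannot be avoided, even when some ambient metric has zero error.

\begin{theorem}[Minimax excess error]\label{th:minimax}\
\begin{enumerate}
\item[(i)] If $\hat M$ minimises $\hat L^R_T$ over $\mathcal M_k$, then for every $\mathcal D$,
\begin{equation}\label{eq:total}
\E L^R_{\mathcal D}(\hat M)-\min_{M_0\in\mathcal M}L_{\mathcal D}(M_0)\le\rho\left(\frac\Lambda{\sqrt n}+\frac8k\sum_{m=1}^k\tau_m+\frac2{\sqrt k}\right).
\end{equation}
If $s(\mathcal X)\le s$, the left-hand side is at most $C\min\{1,\rho\varphi_s(r)\}$.
\item[(ii)] Let $0<l<u\le1/5$, $s\ge2$ and $d\ge\max\{k,64r^2+1\}$. There is a domain $\mathcal X\subset\mathbb R^d$ with $s(\mathcal X)\le s$ and the following property. For every algorithm that maps $(R,T)$ to a $k\times k$ matrix $\hat M$, some distribution $\mathcal D$ satisfies
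\[
\min_{M_0\in\mathcal M}L_{\mathcal D}(M_0)=0\qquad\text{and}\qquad\E L^R_{\mathcal D}(\hat M)\ge c_l\min\{1,\rho\varphi_s(r)\}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) We have $L^R_{\mathcal D}(\hat M)\le G+X+\min_{M_0}\hat L_T(M_0)$. Take expectations and apply Theorems \ref{th:upper} and \ref{th:excess}. Since $\E\hat\tau_m\le\tau_m$ and $\E\min\hat L_T\le\min L_{\mathcal D}$, we obtain \eqref{eq:total}. The second claim follows from Lemma \ref{le:widths}, the inequality $\varphi_s(k)\le\varphi_s(r)$, and the bound $\ell\le1$.

(ii) Let $N:=64r^2$, and let $\delta^2:=c_1\varphi_s(r)$ for a small universal $c_1\le1/4$. Take orthonormal vectors $e_0,\dots,e_N$, and put
\[
v_i:=e_0+\delta e_i,\qquad v_{i,b}:=\frac{v_i}{\sqrt{1+b\delta^2}},\qquad i\in[N],\ b\in\{0,1\}.
\]
Let $\mathcal X$ consist of $0$, $\pm e_0/2$, and all the points $\sqrt u\,v_{i,b}$ and $-\sqrt l\,v_{i,b}$. Every point has norm at most $1/2$, since $u(1+\delta^2)\le1/4$. So $\diam(\mathcal X)=1$. Also, $|g^\top v|\le|g^\top e_0|+\delta\max_{i\in[N]}|g^\top e_i|$ on $\mathcal X-\mathcal X$. As in \eqref{eq:stable}, this gives $s(\mathcal X)\le s$ for $c_1$ small enough.

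For $\xi\in\{0,1\}^N$, let $\mathcal D_\xi$ put mass $1/2$ on $(0,0)$, and mass $1/(4N)$ on each of
\[
(\sqrt u\,v_{i,\xi_i},0)\qquad\text{and}\qquad(-\sqrt l\,v_{i,\xi_i},1),\qquad i\in[N].
\]
The projector $M_0:=e_0e_0^\top+\sum_i\xi_ie_ie_i^\top$ belongs to $\mathcal M$. It maps the $v_{i,\xi_i}$ to unit vectors whose pairwise inner products are at least $1/2$. Under $M_0$, every intra-class squared distance is thus at most $u$, and every inter-class squared distance is at least $l$. Hence $L_{\mathcal D_\xi}(M_0)=0$.

We now show that a metric of small error must determine most of $\xi$. Define
\[
\hat\xi_i:=\I{\|\hat MRv_i\|^2>1+\delta^2/2},\qquad f_i:=\|\hat MRv_{i,\xi_i}\|^2,
\]
and let $Z$ be the number of indices with $\hat\xi_i\ne\xi_i$. At each such index, $|f_i-1|\ge\delta^2/4$. The unordered pairs $\{0,\sqrt u\,v_{i,\xi_i}\}$ and $\{0,-\sqrt l\,v_{i,\xi_i}\}$ each have probability $1/(4N)$. Their losses are $\min\{1,\rho u(f_i-1)_+\}$ and $\min\{1,\rho l(1-f_i)_+\}$. Therefore
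\begin{equation}\label{eq:hamming}
L^R_{\mathcal D_\xi}(\hat M)\ge\frac Z{4N}\min\Big\{1,\frac{\rho l\delta^2}4\Big\}.
\end{equation}

Draw $\xi$ uniformly, independently of $R$. We claim that $\E Z\ge N/4$. If $n<k$, this is the usual no-free-lunch argument. At least $N-2n\ge N/2$ indices do not occur in $T$, and their bits remain uniform given $(R,T)$. Each of them is guessed wrongly with probability $1/2$.

If $k\le n$, then $N=64k^2$. Given $R$, Lemma \ref{le:facts}(d) shows that $\hat\xi$ lies in a set of at most $(64e)^{k^2}$ vectors, and this set does not depend on $\xi$. The Hamming distance from $\xi$ to a fixed vector has mean $N/2$, and is sub-Gaussian with variance proxy $N/4$. The maximal inequality for sub-Gaussian variables \cite[Section 2.5]{blm} gives
\[
\E Z\ge\frac N2-\sqrt{\frac{Nk^2\ln(64e)}2}=\frac N2-N\sqrt{\frac{\ln(64e)}{128}}\ge\frac N4 .
\]
In both cases, averaging \eqref{eq:hamming} shows that some $\xi$ has the required error.
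\end{IEEEproof}

\begin{remark}
Theorem \ref{th:minimax}(ii) also shows that the rate $\varphi_s(k)$ in Theorem \ref{th:excess} is sharp. Apply it to the empirical minimiser, with $n\ge k$. The ambient empirical error is then zero, so
\[
\E X\ge\E L^R_{\mathcal D}(\hat M)-\E G\ge c_l\min\{1,\rho\varphi_s(k)\}-Ck/\sqrt n,
\]
and the last term is negligible for large $n$.
\end{remark}

Under the threshold conditions of Theorem \ref{th:minimax}(ii), a guarantee of excess error $\alpha<c_l\min\{1,\rho\}$ in all ambient dimensions therefore requires $\ln k$ and $\ln n$ to be of order at least $\rho s/\alpha$, and this order suffices. In contrast, $k$ of order $s/\alpha^2$ preserves all Euclidean distances in $\mathcal X$ up to an additive error $\alpha$ \cite[Section 9.3]{vershynin}. Competing with the best Mahalanobis metric can thus need exponentially more projections than preserving the Euclidean one.

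\section{Worked examples}
We do not report new experiments. Instead we evaluate the bounds on ellipsoids, the domains used for the synthetic data in \cite{pk}. Let $1=a_1\ge\dots\ge a_d>0$, and let $\mathcal X=\frac12\diag(a_1,\dots,a_d)\,\mathcal S^{d-1}$, where $\mathcal S^{d-1}$ is the unit sphere. Then $s:=s(\mathcal X)=\sum_ma_m^2$. Also $\kappa_m=a_m^2$ for $m\le d$. Indeed, the first $m-1$ axes attain this value, and any subspace of dimension less than $m$ is orthogonal to some direction in the span of the first $m$ axes.

\subsection{General ellipsoids}
Since $a_m^2\le\min\{1,s/m\}$, summing two geometric series gives
\[
\Lambda\le2\sum_{j\ge0}\min\{2^{j/2},s2^{-j/2}\}\le14\sqrt s .
\]
So $\E G\le14\rho\sqrt{s/n}$ for every $k$, whereas \eqref{eq:old} grows like $\sqrt k$. By \eqref{eq:total}, the expected excess error of the learnt metric is at most
\[
\rho\left(14\sqrt{\frac sn}+\frac{8s}k+\frac2{\sqrt k}\right).
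\]
On ellipsoids, then, $k$ and $n$ need only be linear in the stable dimension. This is consistent with the favourable behaviour observed in \cite{pk}. Theorem \ref{th:minimax}(ii) shows that it does not extend to all domains of the same stable dimension.

\subsection{Polynomially decaying axes}
Let $a_m=m^{-\beta}$ with $\beta\ge0$. Up to constants depending on $\beta$, Theorem \ref{th:upper} bounds $\E G$ by
\[
\frac{\rho\,r^{1/2-2\beta}}{\sqrt n}\quad\text{if }\beta<\tfrac14,\qquad\qquad\frac\rho{\sqrt n}\quad\text{if }\beta>\tfrac14 .
\]
Under the conditions of Theorem \ref{th:lower}(ii), both orders are attained, as is seen by taking $m=r$ and $m=1$ respectively. For $1/4<\beta\le1/2$, the stable dimension and the bound \eqref{eq:old} tend to infinity with $d$. The expected generalisation error nevertheless stays $O(\rho/\sqrt n)$, uniformly in $d$ and $k$.

\section{Conclusions and Future Work}
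We determined the worst-case expected generalisation error of compressive Mahalanobis metric learning, jointly in the projection dimension, the sample size, the slope of the loss and the stable dimension. We also found the minimax excess error relative to the best uncompressed metric. A bounded stable dimension is enough for learning at a rate free of the ambient dimension, but that rate is logarithmic. Polynomial rates hold when the widths of the data decay polynomially.

Some questions remain. We have not shown that the dependence on the confidence level is optimal. The characterisation for individual domains in Theorem \ref{th:lower}(ii) has a logarithmic gap and assumes $\rho l\le1$. Finally, the clipped loss is not convex, and we have not addressed whether the rate of Theorem \ref{th:minimax} can be attained by an efficient algorithm.

\end{document}
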